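# Optimal Distributed Control with Independent Random Delays Known Only to the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several controllers receive measurements with random delays, none of them knows how fresh the data of the others are. This paper solves the resulting linear quadratic problem over all causal strategies, assuming that delays are independent across links and time and that packets can carry arbitrary data. The delay laws are otherwise arbitrary, so packets may be reordered or lost. Two architectures are covered. In the first, a sensor serves any number of controllers and receives acknowledgments. In the second, two controllers exchange packets without acknowledgments, and any physical coupling between their subsystems is no faster than the network. The finite-horizon optimal gains follow from one backward recursion of polynomial size. The optimal average cost is also determined. For bounded delays and a stabilizable plant, it is attained by finite-dimensional controllers with constant gains. For a shared actuator with a cost on the total input, the first architecture admits a separation theorem and an explicit optimal cost.

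## I. Introduction

In a networked control system (NCS), measurements travel as packets that can be late, out of order or lost. Several controllers bring a further difficulty. Each sees the time stamps of its own packets, but cannot tell whether the others have already reacted to a disturbance. Reports on their arrivals come over the same unreliable links, and so do reports on those reports, as in the coordinated attack problem [1].

The case of one decision maker is well understood. Short random delays are treated in [2], coding over an erasure link in [3], and estimation with long random delays in [4]. Sequences of future inputs are sent to a buffered actuator in [5], [6]. Several independent erasure links without delay are treated in [7].

For distributed controllers, explicit optimal solutions are known for fixed delays [8], and for local and remote controllers with acknowledged erasures [9]. Matni, Lamperski and Doyle [10] study two controllers with random delays. They assume that the current effective delays are known to both, and leave the removal of this assumption open. Wang and Wang [11] pose the optimal control problem for several controllers fed by common sensors. They replace it by a non-cooperative game with deterministic delays below one sampling period, and name long stochastic delays as the next problem. The sequel [12] treats losses and short random delays, again in a game with linear laws. Team theory [13], [14] reduces problems of this type to a projection, but with separate unknowns for exponentially many arrival histories. To our knowledge, no tractable exact solution has been given for long random delays that are private to the receivers.

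This paper gives such a solution for delays that are independent across links and time, with unrestricted packet contents. Theorem 1 solves the original team problem of [11] with arbitrary sensor-to-controller delay laws, constant actuation delays and acknowledgments to the sensor. The same theorem removes the known-delay assumption of [10]. Theorem 2 gives a closed form for a shared actuator, and Theorem 3 treats the average cost.

The proof uses the static reduction of [14], the optimality condition of [13], and the biased Walsh expansion [15] of functions of the arrivals. The new observation is that the optimum uses only those terms of the expansion in which transmissions to different controllers do not overlap in time. This exclusion rule resembles that of the Widom–Rowlinson model [16]. It provides the renewal structure on which dynamic programming can run.

Section II states the model. Section III derives the finite-horizon solution, and Section IV extends it to an infinite horizon. Section V gives numerical values and Section VI concludes.

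## II. System Model and Problem Formulation

This section describes the plant and the network, and then identifies the information available to each controller.

### A. Distributed Control System

There are $p$ controllers, and the sampled plant is

$$z(k+1)=Az(k)+Bu(k)+v(k+1),\qquad z(0)=v(0),\qquad u(k)=\sum_{i=1}^pH_iu_i(k),\tag{1}$$

where $[H_1\cdots H_p]$ has full row rank. Usually $u$ just stacks the $u_i$. The choice $H_i=I$ describes a shared actuator.

The disturbance is $v(k)=\sum_{j=0}^pv^j(k)$. The vectors $v^j(k)$ are independent, with mean zero and covariances $W_j(k)$. They need not be Gaussian. For $i\ge1$, the component $v^i$ is local to controller $i$.

In each period $l\ge0$, a time-stamped packet with arbitrary contents is sent to controller $i$. It arrives at time $l+D_{i,l}$. The delays are independent of each other and of the disturbances. Each $D_{i,l}$ has the law of a variable $D_i\in\{0,1,\dots,\infty\}$.

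All results also hold for the convention of [10], in which controller $i$ is handed packet $t-D_{i,t}$ at time $t$, if that packet exists. Within a period, packets are composed first, arrivals are read next, and controls are chosen last.

*Architecture A (broadcast).* A sensor measures the state and sends all packets. Before composing packet $k$, it learns through acknowledgments all arrivals up to time $k-1$. The controllers receive nothing else, and $v=v^0$. An example is the plant of [11] with noise,

$$x(k+1)=\Phi x(k)+\sum_i\big[\Gamma_{i,0}u_i(k)+\Gamma_{i,1}u_i(k-1)\big]+w(k),$$

with $z(k)=(x(k),u(k-1))$. Longer constant actuation delays only lengthen $z$.

*Architecture B (two peers).* Here $p=2$. Controller $i$ measures its own subsystem

$$x^i(k+1)=\Phi_{ii}x^i(k)+\Phi_{ij}x^j(k+1-\Delta)+\Gamma_iu_i(k)+w^i(k),\qquad j\ne i,\tag{2}$$

and receives its packets from controller $j$. There is no acknowledgment channel. We assume $\Delta\ge1$ and, for each $i$, either $\Phi_{ij}=0$ or $D_i\le\Delta$ almost surely. The second case is the model of [10].

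States at negative times are zero, and $z$ stacks the current and delayed states. The vector $v^i(k)$ consists of $x^i(0)$ for $k=0$ and of $w^i(k-1)$ afterwards, padded with zeros. There is no component $v^0$.

### B. Problem Formulation

The objective is to minimize

$$J_N=\mathbb E\Big[z(N)^TQ_Nz(N)+\sum_{k=0}^{N-1}\big(z(k)^TQz(k)+u(k)^TRu(k)\big)\Big],\tag{3}$$

where $Q,Q_N\succeq0$ and $R\succ0$. A *strategy* is any collection of measurable rules for packet contents and square-integrable controls. The rules may use a shared random seed that is independent of everything else.

Let $T_i(t)$ be the newest time stamp received by controller $i$ up to time $t$, with $T_i(t)=-1$ if nothing has arrived. Put $\mu_i(n)=\mathbb P(D_i=n\mid D_i\ge n)$, with value one if the condition has probability zero. Take independent Bernoulli variables $\beta_i(l,t)$, $0\le l\le t$, with means $\mu_i(t-l)$.

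These variables realize both delay conventions. In the first, packet $l$ arrives at the smallest $t$ with $\beta_i(l,t)=1$. In the second, the packet delivered at time $t$ is the largest such $l$. In both,

$$T_i(t)=\max\{l:\ \beta_i(l,t')=1\text{ for some }t'\le t\}.$$

Define the following σ-fields.

- $\mathcal F_l$ is generated by the seed, all $v^j(s)$ with $s\le l$, and all $\beta_j(l',t')$ with $t'<l$. The field $\mathcal F_{-1}$ is trivial.
- $\mathcal O_i(t)$ is generated by the seed, the $v^i(s)$ with $s\le t$, and the $\beta_i(l',t')$ with $t'\le t$.
- $\mathcal G_i(t)$ consists of the events whose intersection with $\{T_i(t)=l\}$ lies in $\mathcal F_l\vee\mathcal O_i(t)$ for every $l$. It increases with $t$.

Call a control rule *stamp-based* if, with $l=T_i(t)$, it computes $u_i(t)$ from $v^i$ and $T_i$ up to time $t$, all $v^j$ up to time $l$, and all $T_j$ up to time $l-1$.

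**Lemma 1.** *In both architectures, every strategy makes $u_i(t)$ measurable with respect to $\mathcal G_i(t)$, and every family of stamp-based rules can be implemented.*

The proof is in Appendix A.

## III. Optimal Solution for a Finite Horizon

We first attach scalar coefficients to each link. We then derive the optimal controllers and examine some special cases.

### A. Link Coefficients

For an integer interval $[l,t]$ of length $n=t-l+1$, put

$$q_i(n)=\mathbb P(T_i(t)<l)=\prod_{j=0}^{n-1}\mathbb P(D_i>j),\qquad \Lambda_i(l,t)=\frac{\mathbf 1\{T_i(t)<l\}}{q_i(n)},$$

with $q_i(0)=1$ and $\Lambda_i(l,l-1)=1$. As long as $q_i(n)>0$, define numbers $b_i(n)$ and random variables $C_i(l,t)$ by the triangular systems

$$\frac1{q_i(n)}=\frac1{q_i(n-1)}+\sum_{j=1}^n\frac{b_i(j)}{q_i(n-j)},\tag{4}$$

$$\Lambda_i(l,t)=\Lambda_i(l,t-1)+\sum_{j=l}^t\Lambda_i(l,j-1)\,C_i(j,t).\tag{5}$$

If $q_i(n)=0$, set $b_i(n)=\infty$. Finally, let

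$$\xi_i(l,t)=C_i(l,t)/b_i(n),$$

with $\xi_i=0$ if $b_i(n)=\infty$ and $\xi_i=1$ if $b_i(n)=0$. Controller $i$ can compute $\xi_i(l,t)$ at time $t$ from its own time stamps.

These quantities have a combinatorial meaning. A *mark* of color $i$ is an interval $[l,t]$ with $0<\mu<1$, where $\mu=\mu_i(t-l)$. It carries

$$\psi=\frac{\mu-\beta_i(l,t)}{1-\mu},\qquad \rho=\frac{\mu}{1-\mu}.$$

The variables $\psi$ are independent, with mean zero and variance $\rho$. Moreover $\psi=\rho$ when $\beta_i(l,t)=0$. For a set $\omega$ of marks, write $\psi_\omega$ and $\rho_\omega$ for the products over $\omega$.

A *configuration* is a finite set of marks in which marks of different colors are disjoint. Its *clusters* are the connected components under intersection. Each cluster has one color and spans an interval, and these spans are disjoint.

A *block* is a triple $(i,l,t)$ with $b_i(t-l+1)>0$. A *word in $[s,k]$* is a possibly empty sequence $\sigma$ of blocks whose intervals are disjoint, increasing and contained in $[s,k]$. Write $C_\sigma$ and $b_\sigma$ for the products over its blocks.

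**Lemma 2.** *If $q_i(n)>0$ and $n=t-l+1$, then*

$$C_i(l,t)=\sum_\kappa\psi_\kappa,\qquad b_i(n)=\sum_\kappa\rho_\kappa,\tag{6}$$

*where $\kappa$ runs over the clusters of color $i$ with span $[l,t]$. For all $n$, we have $b_i(n)\ge0$, and $\xi_i(l,t)=1$ almost surely on $\{T_i(t)<l\}$.*

*Proof.* The sum of $\psi_\omega$ over all sets of marks of color $i$ in $[l,t]$ is

$$\prod(1+\psi)=\prod\frac{1-\beta}{1-\mu}=\Lambda_i(l,t).\tag{7}$$

In such a set, either $t$ is uncovered, or one cluster spans some $[j,t]$ and the other marks form an arbitrary set in $[l,j-1]$. So the cluster sums solve (5). Replacing $\psi$ by $\rho$ gives (4), and (6) follows. On $\{T_i(t)<l\}$, every mark of color $i$ in $[l,t]$ has $\psi=\rho$. If $q_i(n)=0$, this event is null. ∎

When $q_i(n)=0$, we use the first formula in (6) as the definition of $C_i(l,t)$. The clusters of a configuration $\omega$ spell a word $\sigma(\omega)$, and

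$$C_\sigma=\sum_{\sigma(\omega)=\sigma}\psi_\omega .\tag{8}$$

Hence distinct words are orthogonal, and $\mathbb EC_\sigma^2=b_\sigma$ whenever $b_\sigma<\infty$.

The next lemma is the main step. It produces random variables that a controller cannot predict at all.

**Lemma 3.** *Fix a controller $i$, times $t\le k$, and a disturbance $v^j(s)$. Let row vectors $g_\sigma$, indexed by the words in $[s,k]$, satisfy the following.*

*(a) Appending a block of color $i$ that ends by time $t$ does not change $g_\sigma$.*

*(b) If $s\le l\le t$ and $q_i(t-l+1)=0$, then $g_\sigma=0$ for all words in $[s,l-1]$.*

*(c) If $j=i$ and $s\le t$, then $g_\emptyset=0$.*

*Then $\sum_\sigma C_\sigma g_\sigma v^j(s)$ is orthogonal to $L^2(\mathcal G_i(t))$.*

The proof is in Appendix B.

### B. Derivation of Optimal Controllers

Stack the vectors $Q^{1/2}z(k)$ and $R^{1/2}u(k)$ for $k<N$, and $Q_N^{1/2}z(N)$, into one vector $y$. Let $U_i=(u_i(0),\dots,u_i(N-1))$. By (1), there are matrices $F_s$ and $G_i$ such that

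$$y=\sum_{s=0}^NF_sv(s)+\sum_iG_iU_i,\qquad J_N=\mathbb E|y|^2 .$$

Let $\mathcal U_i(t)$ be the space of input sequences of controller $i$ that vanish before time $t$. Write $\|\eta\|_P^2=\eta^TP\eta$.

Set $P(N)=I$. For $l=N-1,\dots,0$, define $P(l)\succeq0$ by

$$\|\eta\|_{P(l)}^2=\min_{a_{i,t}\in\mathcal U_i(t)}\Big\{\Big\|\eta+\sum_{i}\sum_{t=l}^{N-1}G_ia_{i,t}\Big\|^2_{P(l+1)}+\sum_i\sum_{t=l}^{N-1}\frac{\|G_ia_{i,t}\|^2_{P(t+1)}}{b_i(t-l+1)}\Big\}.\tag{9}$$

Here $1/\infty=0$. If $b_i(t-l+1)=0$, we set $a_{i,t}=0$ and omit its term. This is a least-squares problem, so it has a linear minimizer $a_{i,t}=K_i(l,t)\eta$. Put

$$M(l)=I+\sum_{i}\sum_{t\ge l}G_iK_i(l,t).$$

For the local disturbances, choose linear minimizers

$$K_i^0(s)v\in\arg\min_{a\in\mathcal U_i(s)}\|F_sv+G_ia\|_{P(s)}.\tag{10}$$

Put $E_i(s)=F_s+G_iK_i^0(s)$ for $i\ge1$, $E_0(s)=F_s$, and $e(s)=\sum_jE_j(s)v^j(s)$.

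Starting from $\eta(0)=e(0)$, define

$$\eta(t+1)=M(t)\eta(t)-\sum_i\sum_{l=0}^t\xi_i(l,t)\,G_iK_i(l,t)\eta(l)+e(t+1).\tag{11}$$

Controller $i$ stores an input sequence, initially zero. At time $t$ it adds the correction

$$\delta_i(t)=K_i^0(t)v^i(t)+\sum_{l=0}^{T_i(t)}\big(1-\xi_i(l,t)\big)K_i(l,t)\eta(l)\ \in\ \mathcal U_i(t),\tag{12}$$

and applies entry $t$ of the stored sequence.

The vector $\eta(l)$ is a running estimate of $y$. At time $l$, controller $i$ is assigned one correction for each deadline $t$. It executes that correction with the factor $1-\xi_i(l,t)$, which has mean one and vanishes if the assignment has not reached it. The fluctuation of this factor has variance $1/b_i$ and re-enters (11) as a new disturbance. This explains the second sum in (9).

**Theorem 1.** *In both architectures, the controllers (11)–(12) minimize (3) over all strategies. The optimal total input is almost surely unique, and*

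$$J_N^*=\sum_{s=0}^N\sum_{j=0}^p\operatorname{tr}\big(E_j(s)^TP(s)E_j(s)W_j(s)\big).\tag{13}$$

*The gains are computed in a number of arithmetic operations polynomial in $N$, $p$ and the dimensions of the state and inputs.*

*Proof.* *1) Feasibility.* The vector $\eta(l)$ depends only on disturbances up to time $l$ and time stamps up to time $l-1$. So (12) is stamp-based. By Lemma 2, its sum may be extended to all $l\le t$. Summing the increments in (11) then gives

$$\eta(N)=\sum_se(s)+\sum_i\sum_{l\le t}\big(1-\xi_i(l,t)\big)G_iK_i(l,t)\eta(l)=y.\tag{14}$$

*2) Normal equations.* Differentiating (9) in $\eta$ at the minimizer gives

$$P(l)=P(l+1)M(l).\tag{15}$$

For every block $(i,l,t)$ and every $\gamma\in G_i\mathcal U_i(t)$, differentiating in $a_{i,t}$ and using (15) gives

$$\gamma^TP(l)=-\gamma^TP(t+1)G_iK_i(l,t)/b_i(t-l+1).\tag{16}$$

For $\gamma\in G_i\mathcal U_i(s)$, (10) gives

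$$\gamma^TP(s)E_i(s)=0.\tag{17}$$

*3) Expansion.* Fix a disturbance $v^j(s)$. By (11), its contribution to $\eta(k)$ is $\sum_\sigma C_\sigma\eta_\sigma(k)v^j(s)$, summed over the words in $[s,k-1]$. The matrices $\eta_\sigma(k)$ are deterministic and satisfy

$$\eta_\emptyset(s)=E_j(s),\qquad \eta_\sigma(k+1)=M(k)\eta_\sigma(k),\qquad \eta_{\sigma(i,l,t)}(t+1)=-\frac{G_iK_i(l,t)\eta_\sigma(l)}{b_i(t-l+1)}.\tag{18}$$

By (15), the matrix $\Pi_\sigma=P(k)\eta_\sigma(k)$ is the same for all $k$ at which it is defined. Since $P(N)=I$, the contribution of $v^j(s)$ to $y$ is $\sum_\sigma C_\sigma\Pi_\sigma v^j(s)$.

*4) Orthogonality.* Let $\gamma$ be the column of $G_i$ belonging to one coordinate of $u_i(t)$. Then $\gamma\in G_i\mathcal U_i(t')$ for all $t'\le t$. Put $g_\sigma=\gamma^T\Pi_\sigma$. For a block $(i,l,t')$ with $t'\le t$, equations (16) and (18) give

$$g_{\sigma(i,l,t')}=\gamma^TP(l)\eta_\sigma(l)=g_\sigma .$$

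This is condition (a) of Lemma 3. If $q_i(t-l+1)=0$, then (16) reads $\gamma^TP(l)=0$, which gives (b). Equation (17) gives (c).

Apply Lemma 3 with $k=N-1$ and sum over the disturbances. It follows that $\gamma^Ty$ is orthogonal to $L^2(\mathcal G_i(t))$. If $y'$ is the output of any other strategy, Lemma 1 now gives $\mathbb E\,y^T(y'-y)=0$. Hence

$$\mathbb E|y'|^2=\mathbb E|y|^2+\mathbb E|y'-y|^2 .$$

This proves optimality, and uniqueness follows from $R\succ0$.

*5) Cost and complexity.* The same orthogonality and (14) give $\mathbb E|y|^2=\sum_s\mathbb E\,y^Te(s)$. Nonempty words have mean zero, and $\Pi_\emptyset=P(s)E_j(s)$. This yields (13). Each of the $N$ problems (9) has at most $N^2\sum_i\dim u_i$ unknowns. ∎

The procedure is summarized below.

> **The optimal distributed controllers**
>
> **Off-line:**
> 1. Compute $b_i(1),\dots,b_i(N)$ from (4).
> 2. Set $P(N)=I$. For $l=N-1,\dots,0$, solve (9) and (10).
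>
> **On-line,** at controller $i$, for $t=0,\dots,N-1$:
> 1. Read the arrivals and compute $\xi_i(\cdot,t)$ from (5).
> 2. Use the newest packet to run (11) up to $\eta(T_i(t))$.
> 3. Add (12) to the stored sequence and apply its entry $t$.

### C. Special Cases

*1) No random delay.* If all $D_i=0$, then all $b_i=\infty$ and the second sum in (9) disappears. The result is the ordinary linear quadratic regulator, which solves the team problem (4) of [11].

*2) Erasures without delay.* Suppose $D_i\in\{0,\infty\}$, with loss probability $\epsilon_i\in(0,1)$. Then $b_i(1)=(1-\epsilon_i)/\epsilon_i$ and $b_i(n)=0$ for $n>1$. In Architecture A, (9) becomes a Riccati recursion of the type in [7], for a plant augmented with input buffers.

*3) A shared actuator.* Consider Architecture A with $H_i=I$, and write $W=W_0$. Let $S(N)=Q_N$ and

$$\Omega(k)=R+B^TS(k+1)B,\qquad L(k)=\Omega(k)^{-1}B^TS(k+1)A,$$

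$$S(k)=Q+A^TS(k+1)A-L(k)^T\Omega(k)L(k).$$

Put $Z(0)=1$ and

$$Z(n)=Z(n-1)+\sum_{i=1}^p\sum_{j=1}^nb_i(j)Z(n-j),\tag{19}$$

with $Z(n)=\infty$ if some $q_i(n)=0$. When finite, $Z(n)$ is the sum of $b_\sigma$ over the words in an interval of length $n$. Let $\Lambda(s,k)$ be the sum of $C_\sigma$ over the words in $[s,k]$. It satisfies (5) with $C_i$ replaced by $\sum_iC_i$.

If $Z(k-s+1)<\infty$, define

$$\theta_i(s,k)=\sum_{s\le l\le t\le k}\frac{\Lambda(s,l-1)\,\big[b_i(t-l+1)-C_i(l,t)\big]\,Z(k-t)}{Z(k-s+1)}.$$

Otherwise some controller has $q_i(k-s+1)=0$. Give the first such controller $\theta_i=1$ and the others zero. Finally, put

$$\hat z_i(k)=\sum_{s\le k}\theta_i(s,k)A^{k-s}v(s)+\sum_{t<k}A^{k-1-t}Bu_i(t).$$

**Theorem 2.** *In Architecture A with a shared actuator, the controls $u_i(k)=-L(k)\hat z_i(k)$ are optimal, and*

$$J_N^*=\sum_{s=0}^N\operatorname{tr}\big(S(s)W(s)\big)+\sum_{0\le s\le k<N}\frac{\operatorname{tr}\big(L(k)^T\Omega(k)L(k)\,A^{k-s}W(s)(A^T)^{k-s}\big)}{Z(k-s+1)}.\tag{20}$$

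*Proof.* By Lemma 2, a summand of $\theta_i$ vanishes unless $T_i(t)\ge l$. In that case controller $i$ knows $v(s)$ and $\Lambda(s,l-1)$. So the controls are stamp-based.

For each word, expand $b_\sigma-C_\sigma$ by replacing the factors $b$ with $C$ one at a time, from left to right. Summing over the words in $[s,k]$ gives

$$\sum_i\theta_i(s,k)=1-\frac{\Lambda(s,k)}{Z(k-s+1)}.$$

Thus, under any strategy,

$$\tilde z(k):=z(k)-\sum_i\hat z_i(k)=\sum_{s\le k}\frac{\Lambda(s,k)}{Z(k-s+1)}A^{k-s}v(s),$$

where the terms with $Z=\infty$ are zero. Apply Lemma 3 to the other terms, with $t=k$ and constant $g_\sigma$. Conditions (b) and (c) are vacuous. Hence $\tilde z(k)$ is orthogonal to every $L^2(\mathcal G_i(k))$.

The usual completion of squares now gives

$$J_N=\sum_s\operatorname{tr}\big(S(s)W(s)\big)+\sum_k\mathbb E\Big\|\sum_i\big(u_i(k)+L(k)\hat z_i(k)\big)\Big\|^2_{\Omega(k)}+\sum_k\mathbb E\|L(k)\tilde z(k)\|^2_{\Omega(k)}.$$

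The stated controls make the middle term zero. The last term is evaluated using $\mathbb E\Lambda(s,k)^2=Z(k-s+1)$. ∎

This is a separation theorem: the gains $L(k)$ do not depend on the network, and the weights $\theta_i$ do not depend on the plant. For $p=1$, equations (4) and (19) give $1/Z(n)=q_1(n)$, the probability that none of the last $n$ packets has arrived. Several controllers therefore have the same cost formula as one, with this probability replaced by $1/Z(n)$.

## IV. Extension to an Infinite Horizon

We return to the general plant and both architectures. Let the covariances $W_j$ be constant and let $Q_N=0$. Denote by $j_n$ the optimal cost for horizon $n$ when only the disturbances at time zero are present. This is the term $s=0$ of (13).

To state the stationary solution, we write (9) in state-space form. A *plan* $\zeta=(z;c_0,c_1,\dots)$ is a state together with future total inputs. Put $\mathcal A\zeta=(Az+Bc_0;c_1,c_2,\dots)$. For an input string $a$ of controller $i$, let $\iota_{i,j}a$ be the plan with zero state whose inputs are $j$ zeros followed by $H_ia_0,H_ia_1,\dots$.

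By backward induction, $P(l)$ is the direct sum of the identity on the entries before time $l$ and a form on the later entries. Evaluate this form on the noise-free output of a plan started at time $l$, and call the result $V_{N-l}(\zeta)$. Then (9) becomes

$$\begin{aligned}\bar V_n(\zeta)&=z^TQz+c_0^TRc_0+V_{n-1}(\mathcal A\zeta),\\ V_n(\zeta)&=\min_{a_{i,j}}\Big\{\bar V_n\Big(\zeta+\sum_{i,j}\iota_{i,j}a_{i,j}\Big)+\sum_{i,j}\frac{\bar V_{n-j}(\iota_{i,0}a_{i,j})}{b_i(j+1)}\Big\},\end{aligned}\tag{21}$$

with $j\ge0$ and $V_n=\bar V_n=0$ for $n\le0$.

**Theorem 3.**

*(i) The sequence $j_n$ is nondecreasing, with limit $j_\infty\le\infty$. Every strategy has $\liminf J_N/N\ge j_\infty$. If $j_\infty<\infty$, a time-invariant stamp-based strategy attains $\lim J_N/N=j_\infty$.*

*(ii) Suppose that all $D_i\le d$ almost surely and that $(A,B)$ is stabilizable. Then $j_\infty<\infty$, and $V_n$ converges to a fixed point $V$ of (21). The value $j_\infty$ is attained by the recursion (22) below, whose gains are constant and whose vector has dimension $\dim z+d\dim u$.*

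*Proof.* *(i)* Truncating a strategy shows that $j_n\le j_{n+1}$. Time invariance and (13) give $J_N^*=\sum_{n=1}^Nj_n$, which proves the lower bound.

Suppose $j_\infty<\infty$, and consider the optimal responses to the disturbances at time zero. For fixed $t$, their total inputs at time $t$ are bounded in $L^2$, because $R\succ0$. They lie in one finite-dimensional space, namely that generated by stamp-based controls linear in the $v^j(0)$. A diagonal subsequence therefore converges to a stamp-based response with total cost at most $j_\infty$.

Apply a shifted copy of this response to the disturbances of each period. The copies are mutually orthogonal. So the expected cost of every period is at most $j_\infty$.

*(ii)* Here $b_i(j+1)=\infty$ for all $j\ge d$. Since $[H_1\cdots H_p]$ has full row rank, the inputs $c_d,c_{d+1},\dots$ can be changed freely in (21). Thus $V_n$ depends only on $(z;c_0,\dots,c_{d-1})$. Only the strings $a_{i,j}$ with $j\le d$ matter, and only through their first $d+1$ entries.

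By induction, $V_n$ is nondecreasing in $n$. Taking $a_{i,j}=0$ for $j<d$ bounds it by the optimal cost of the stabilizable plant with constant input delay $d$. So $V_n$ increases to a quadratic form $V$. In finite dimension this implies $(1-\varepsilon)V\le V_n\le V$ for each $\varepsilon>0$ and all large $n$. Monotonicity of (21) then shows that $V$ is a fixed point, and that

$$j_\infty=\mathbb EV(v^0;0)+\sum_{i\ge1}\mathbb E\min_aV\big((v^i;0)+\iota_{i,0}a\big)<\infty .$$

Choose linear minimizers $a=K_i^0v^i$ of length $d$ in this formula. Choose linear minimizers $a_{i,j}=K_{i,j}\zeta$ of length $d+1$ in the fixed-point equation. The entries of $a_{i,d}$ after the first do not affect the objective, and we choose them to cancel all inputs beyond position $d$. Recursion (11) takes the form

$$\begin{aligned}\zeta(t+1)={}&\mathcal A\Big[\zeta(t)+\sum_i\sum_{j=0}^d\big(\iota_{i,j}K_{i,j}\zeta(t)-\xi_i(t-j,t)\,\iota_{i,0}K_{i,j}\zeta(t-j)\big)\Big]\\&+(v(t+1);0)+\sum_i\iota_{i,0}K_i^0v^i(t+1),\end{aligned}\tag{22}$$

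with $\zeta(t)=0$ for $t<0$. Only the first $d$ inputs of $\zeta(t)$ can be nonzero. The controls are given by (12), with $K_{i,t-l}\zeta(l)$ in place of $K_i(l,t)\eta(l)$ and with $K_{i,j}=0$ for $j>d$.

It remains to bound the cost. Expand the response to an initial plan in words, as in (18). By (8), its cost over $n$ periods is the sum of the costs of the coefficients, weighted by $b_\sigma$. Sort the words by whether their first block starts at the initial time and, if so, by its color and length. This shows that the cost obeys (21), with the minimum replaced by evaluation at the chosen gains. By induction it is at most $V$. Superposition, as in (i), completes the proof. ∎

**Corollary 1.** *In the setting of Theorem 2, let $W$ be constant and $(A,B)$ stabilizable. Let $S$, $L$ and $\Omega$ be the limits of the Riccati iteration started at zero. Then the optimal average cost, finite or not, is*

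$$j_\infty=\operatorname{tr}(SW)+\sum_{n=0}^\infty\frac{\operatorname{tr}\big(L^T\Omega L\,A^nW(A^T)^n\big)}{Z(n+1)}.\tag{23}$$

*Proof.* Use (20) with $W(s)=0$ for $s>0$. Fatou's lemma shows that $j_\infty$ is at least the right side of (23). Raising the terminal weight from zero to $S$ cannot lower the optimal cost, and it turns (20) into a partial sum of (23). ∎

## V. Numerical Results

Consider an integrator with a shared actuator, with $A=B=Q=W=1$ and $R=2$. Then $S=2$ and $L^2\Omega=1$, so (23) gives

$$j_\infty=2+\sum_{n\ge1}\frac1{Z(n)}.$$

The table compares one controller, two distributed controllers with the same delay law, and one controller that receives both links. The last scheme has delay $\min(D_1,D_2)$. The entries are evaluated from (23) and rounded.

| Delay law | $Z(1),Z(2),\dots$ for two controllers | One controller | Two controllers | Both links pooled |
|---|---|---|---|---|
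| Uniform on $\{0,1,2\}$ | $2,\ 17/2,\ \infty$ | 2.889 | 2.618 | 2.494 |
| Uniform on $\{0,\infty\}$ | $3,\ 9,\ 27,\dots$ | 3 | 2.5 | 2.333 |
| Uniform on $\{1,\infty\}$ | $1,\ 3,\ 7,\ 17,\ 41,\dots$ | 4 | 3.577 | 3.333 |

In the last row, $Z(n)=2Z(n-1)+Z(n-2)$. A second controller recovers much of the benefit of pooling the links. By Theorem 3, no coding or nonlinear control within Architecture A can close the remaining gap.

## VI. Conclusions

For two NCS architectures, we have found the optimal distributed controllers when each controller sees only its own arrivals and the delays are independent across links and time. A link enters the design only through the scalar sequence (4). The gains come from the single recursion (9), although the number of arrival histories is exponential.

The method relies on independence and on unrestricted packet contents. It does not cover bursty or correlated links, random controller-to-actuator delays, or the broadcast architecture without acknowledgments.

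## Appendix A: Proof of Lemma 1

By causality, the states up to time $l$, the controls before time $l$, and the packets sent up to time $l$ are $\mathcal F_l$-measurable. On $\{T_i(t)=l\}$, all packets held by controller $i$ were sent by time $l$. Their arrival times are $\mathcal O_i(t)$-measurable. This proves the first claim in Architecture A.

In Architecture B we must also show that $x^i(t)$ is $\mathcal G_i(t)$-measurable. This follows from (2) by induction on $t$. The only nonlocal term is $\Phi_{ij}x^j(t-\Delta)$. It is either zero, or it is $\mathcal F_{t-\Delta}$-measurable with $T_i(t)\ge t-\Delta$.

For the second claim in Architecture A, the sensor uses the acknowledged time stamps to recompute all past controls. It recovers $v(k)$ from the plant equation, so in the model of [11] it suffices to measure $x$. Packet $k$ carries all disturbances up to time $k$ and all time stamps up to time $k-1$.

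In Architecture B, packet $l$ from controller $j$ carries $x^j$ up to time $l$, and $u_j$ and $T_j$ up to time $l-1$. If $T_i(t)=l$, controller $i$ recovers $v^j$ up to time $l$ from (2) and its own states. It also recovers $v^i$ up to time $t$, because either $\Phi_{ij}=0$ or it holds $x^j$ up to time $t-\Delta$. ∎

## Appendix B: Proof of Lemma 3

Write $v=v^j(s)$. By (8),

$$\Psi:=\sum_\sigma C_\sigma g_\sigma=\sum_\omega\psi_\omega\,g_{\sigma(\omega)},$$

where $\omega$ runs over the configurations in $[s,k]$. This row vector is bounded. Fix $f\in L^2(\mathcal G_i(t))$ and $l\in\{-1,\dots,t\}$. Put $f_l=f\,\mathbf 1\{T_i(t)=l\}$ and $\mathcal H=\mathcal F_l\vee\mathcal O_i(t)$. Then $f_l$ is $\mathcal H$-measurable, and it suffices to show that $\mathbb E[f_l\Psi v]=0$.

Suppose first that $l<s$, and that $j\ne i$ or $s>t$. Then $v$ is independent of $(f_l,\Psi)$ and has mean zero, so the claim holds.

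In all other cases $v$ is $\mathcal H$-measurable. We show that $\mathbb E[\Psi\mid\mathcal H]=0$ on $\{T_i(t)=l\}$.

Call a mark *foreign* if its color is not $i$. Call it *visible* if it has color $i$ and ends by time $t$, or if it is foreign and ends before time $l$. The variables of visible marks are $\mathcal H$-measurable. The others are independent of $\mathcal H$ and of each other, with mean zero. Hence

$$\mathbb E[\Psi\mid\mathcal H]=\sum_{\omega\text{ visible}}\psi_\omega\,g_{\sigma'(\omega)}.\tag{24}$$

Here $\sigma'(\omega)$ is the word $\sigma(\omega)$ cut after its last foreign block, and is empty if there is none. The cut is allowed by (a). Three cases remain.

1. *$l<s$, $j=i$ and $s\le t$.* No foreign mark in $[s,k]$ is visible. Every coefficient in (24) is $g_\emptyset$, which is zero by (c).

2. *$l\ge s$ and $q_i(t-l+1)=0$.* Every $\sigma'(\omega)$ lies in $[s,l-1]$. All coefficients vanish by (b).

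3. *$l\ge s$ and $q_i(t-l+1)>0$.* The marks of color $i$ inside $[l,t]$ lie to the right of every visible foreign mark. Adding or deleting any of them turns a visible configuration into another one with the same $\sigma'(\omega)$. So (24) has the factor $\prod(1+\psi)$, taken over these marks. By (7), this factor is $\Lambda_i(l,t)$, which is zero on $\{T_i(t)=l\}$. ∎
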